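# Regret in the Newsvendor Model with Any Number of Known Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perakis and Roels (2008) characterized the newsvendor's minimax regret order when the mean and variance of demand are known. We solve the problem when the first $n$ moments are known, for every $n$ and every closed interval of possible demands. We assume that the moment vector is interior to the feasible set, and that $n\ge2$ if the interval is the whole line. The minimax regret is the supremum of an explicit function of two variables built from the Chebyshev–Markov–Stieltjes bounds, and the optimal order is the unique root of a scalar equation. On a bounded interval, every local maximum of this function is global. The concavity property previously proposed for general moment sets, by contrast, fails with four moments. Finally, suppose the moments come from a density on a bounded interval that is positive almost everywhere, and continuous and positive near the critical fractile. We show that the minimax regret then decays like $n^{-2}$, and we find the constant.

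*Subject classifications:* newsvendor model; minimax regret; moment problem; value of information.

## 1. Introduction

A demand forecast may say more than a mean and a variance. A planner may also know the skewness, the kurtosis, or the size of the market. How should this information change her order, and how much is it worth? We study these questions under the minimax regret criterion, which compares an order with the one she would have placed had she known the demand distribution.

Moment information entered inventory theory through the maximin rule of Scarf (1958). That rule has since been extended to semivariance (Natarajan et al. 2018) and to the mean together with one higher moment (Das et al. 2021). For regret, Morris (1959) treated a known range, and Yue et al. (2006) treated a known mean and variance on the real line.

The closest work is Perakis and Roels (2008), whose Theorem 8 covers nonnegative demand with known mean and variance. For other moment sets they suggest semidefinite programming, combined with a concavity property stated in their Proposition 1(a). Related work considers relative regret (Zhu et al. 2013) and Wasserstein ambiguity (Chen and Xie 2021, Fiechtner and Blanchet 2025). Cristi et al. (2026) show that, for unbounded demand, even the entire moment sequence guarantees no fixed fraction of the optimal profit. To our knowledge, the minimax regret order has not been determined for a general vector of three or more moments.

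Our tools come from approximation theory. We use the canonical representations of a moment vector (Karlin and Studden 1966) and the Laplace representation of the reciprocal of a real-rooted polynomial (Schoenberg 1951). The idea of building one-sided approximations from the latter is taken from Holt and Vaaler (1996). Derivatives of the Chebyshev–Markov–Stieltjes bounds, which we also need, were studied by Gilboa and Peled (2015). The new step is to show that, when the two kinds of ordering error are balanced, one real-rooted polynomial certifies the worst case against all larger benchmark orders at once.

Our contributions are as follows.

1. We determine the minimax regret and the optimal order for any interior vector of $n$ moments on any closed interval, with $n\ge2$ on the whole line (Theorem 1). Theorem 8 of Perakis and Roels is the case $n=2$ on $[0,\infty)$.
2. We give a four-moment counterexample to their Proposition 1(a). On bounded intervals we supply a substitute, namely a two-variable problem in which every local maximum is global.
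3. For bounded demand with a density as described in the abstract, we find the exact asymptotic regret as $n\to\infty$ (Theorem 2).

Section 2 sets up the model, and §3 explains the method. Section 4 gives the order quantities, §5 measures the value of further moments, and §6 concludes. All proofs are in the appendix.

## 2. Decision Making with Moment Information

### 2.1. The Newsvendor Model

Demand $D$ lies in a closed interval $\Omega$ with endpoints $-\infty\le A<B\le\infty$. After normalizing costs and dropping a term that does not depend on the order, the expected profit of an order $y$ under a distribution $F$ is $\Pi_F(y)=E_F\min\{y,D\}-\beta y$, where $0<\beta<1$. Thus
$$\Pi_F(z)-\Pi_F(y)=\int_y^z\big(P_F(D>x)-\beta\big)\,dx.\tag{1}$$
An order outside $\Omega$ is dominated by the nearest endpoint, so all orders are taken in $\Omega$.

### 2.2. The Minimax Regret Criterion

Let $\mathcal D$ be the set of distributions on $\Omega$ with $E_F D^i=q_i$ for $i=1,\dots,n$. The following is assumed throughout.

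**Assumption.** We have $n\ge1$, and $n\ge2$ if $\Omega=\mathbb R$. The vector $q=(q_1,\dots,q_n)$ is interior to the set of moment vectors of distributions on $\Omega$.

Interiority is the Slater condition of Perakis and Roels. The restriction on $n$ ensures that $\sup_{\mathcal D}E_F|D|<\infty$. Define
$$G(z;y)=\sup_{F\in\mathcal D}\{\Pi_F(z)-\Pi_F(y)\},\qquad \rho^+(y)=\sup_{z\ge y}G(z;y),\qquad \rho^-(y)=\sup_{z\le y}G(z;y).$$
The maximum regret of $y$ is $\rho(y)=\max\{\rho^+(y),\rho^-(y)\}$. It is finite, being at most $\sup_{\mathcal D}E_F|D-y|$. The minimax regret is $\rho^*=\inf_y\rho(y)$.

### 2.3. The Chebyshev–Markov–Stieltjes Bounds

The sharp bounds on the tail of demand are the nonincreasing functions
$$U(x)=\sup_{F\in\mathcal D}P_F(D\ge x),\qquad L(x)=\inf_{F\in\mathcal D}P_F(D>x).$$
Suppose $\Omega=[A,B]$ is bounded. A finitely supported $F\in\mathcal D$ is *canonical at $t$* if $t$ is one of its atoms and its other atoms number at most $n$, when those in $(A,B)$ are counted twice. Such an $F$ is also canonical at each of its atoms in $(A,B)$.

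**Fact 1** (Karlin and Studden 1966, Chapters II–III). *For every $t\in[A,B]$ there is a distribution $F_t$ that is canonical at $t$. Any $F$ that is canonical at $t$ satisfies $U(t)=P_F(D\ge t)$ and $L(t)=P_F(D>t)$.*

The distribution $F_t$ is a Gauss-type quadrature rule with a prescribed node at $t$. Evaluating $U(t)$ and $L(t)$ therefore amounts to adding up quadrature weights.

## 3. Methodology

Consider the largest rectangles that fit between the level $\beta$ and the two tail bounds:
$$R^+(y)=\sup_{t\ge y}\,(t-y)\big(U(t)-\beta\big),\qquad R^-(y)=\sup_{s\le y}\,(y-s)\big(\beta-L(s)\big),$$
where $s,t\in\Omega$. On the set $\mathcal A=\{(s,t)\in\Omega^2: s<t,\ L(s)<\beta<U(t)\}$, define
$$\Phi(s,t)=\frac{(t-s)\,(U(t)-\beta)\,(\beta-L(s))}{U(t)-L(s)},\qquad Y(s,t)=\frac{(U(t)-\beta)\,t+(\beta-L(s))\,s}{U(t)-L(s)}.$$
At the order $y=Y(s,t)$, the rectangles ending at $s$ and at $t$ both have area $\Phi(s,t)$.

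**Proposition 1.** *For every $y\in\Omega$ and $(s,t)\in\mathcal A$, we have $\rho^\pm(y)\ge R^\pm(y)$ and $\rho(y)\ge\Phi(s,t)$.*

With higher moments, two difficulties arise. The rectangles can understate the regret of an order, and the search over benchmark orders need not be a concave problem.

**Proposition 2.** *Let $n=4$.*

*(a) For $\Omega=[0,3]$ and $\beta=1/4$, there are interior moment vectors with $\rho(0)>\max\{R^+(0),R^-(0)\}$.*

*(b) Let $\Omega=[0,\infty)$, let $q$ be the moment vector of the uniform distribution on $\{1,2,6\}$, and let $y=163/120$. For every $\beta$, the function $G(\cdot\,;y)$ is not concave on $[y,\infty)$.*

Part (b) shows that Proposition 1(a) of Perakis and Roels (2008) does not hold in the generality in which it is stated. The next result overcomes both difficulties. A locally largest rectangle gives the exact regret on its side, provided that some rectangle on the other side is at least as large.

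**Proposition 3.** *Let $\Omega$ be bounded, $(s,t)\in\mathcal A$, and $s<y<t$. Suppose that $t$ is a local maximizer of $x\mapsto(x-y)(U(x)-\beta)$ on $\Omega$ and that*
$$(t-y)\big(U(t)-\beta\big)\le(y-s)\big(\beta-L(s)\big).\tag{2}$$
*Then $\rho^+(y)=(t-y)(U(t)-\beta)$.*

Replacing $D$ by $-D$, each order by its negative, and $\beta$ by $1-\beta$ preserves (1). This reflection exchanges $U$ with $1-L$ and $\rho^+$ with $\rho^-$. Proposition 3 therefore has a mirror image for $\rho^-$.

## 4. Derivation of the Order Quantities

**Any Number of Moments.** Our main result is that the lower bound of Proposition 1 is exact at the optimal order.

**Theorem 1.** *Under the Assumption of §2.2, the following hold.*

*(a) The minimax regret is*
$$\rho^*=\sup_{(s,t)\in\mathcal A}\frac{(t-s)\,(U(t)-\beta)\,(\beta-L(s))}{U(t)-L(s)}.\tag{3}$$
*There is exactly one minimax regret order $y^*$. It is the unique solution in $\Omega$ of*
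$$\sup_{t\ge y}\,(t-y)\big(U(t)-\beta\big)=\sup_{s\le y}\,(y-s)\big(\beta-L(s)\big),\tag{4}$$
*and both sides of (4) equal $\rho^*$ at $y^*$.*

*(b) If $\Omega$ is bounded, the supremum in (3) is attained, and every local maximizer $(s,t)$ of $\Phi$ on $\mathcal A$ is a global one. For any such pair, $y^*=Y(s,t)$, and both $F_s$ and $F_t$ attain the maximum regret of $y^*$.*

Thus, on a bounded interval, the newsvendor needs to hedge against only two quadrature rules, however many moments she knows. The functions $U$ and $L$ do not depend on $\beta$, so one computation of them serves all profit margins.

**One or Two Moments.** On $[0,\infty)$ with known mean $\mu$, we have $U(t)=\min\{1,\mu/t\}$ and $L=0$. Then (4) gives Theorem 2 of Perakis and Roels. When the variance is also known, inserting the Markov and Cantelli bounds into (4) gives the equation of their Theorem 8, in which the ranges of the inner maximizations are further trimmed.

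**Mean, Variance, and Either Range or Skewness.** Write $\mu=q_1$, $\sigma^2=q_2-\mu^2$, and $x_2=q_2/\mu$.

- If $n=2$ and $\Omega=[0,B]$ is bounded, put $x_1=\mu-\sigma^2/(B-\mu)$ and $x_3=r=B$.
- If $n=3$ and $\Omega=[0,\infty)$, let $x_1<x_3$ be the roots of $\sigma^2x^2-(q_3-\mu q_2)x+\mu q_3-q_2^2$, and put $r=(q_3-xq_2)/(q_2-x\mu)$.

In both cases, $y^*$ solves (4) with the classical bounds in Table 1 (see Karlin and Studden 1966, Bertsimas and Popescu 2005). The first and third rows are Cantelli's bounds. The other two come from the distribution on $\{0,x,r\}$ with the given moments.

**Table 1.** Tail bounds for use in (3) and (4).

| Range | $U(x)$ | $L(x)$ |
|---|---|---|
| $0\le x\le x_1$ | $1$ | $\dfrac{(\mu-x)^2}{\sigma^2+(\mu-x)^2}$ |
| $x_1<x<x_2$ | $\dfrac{(x+r)\mu-q_2}{xr}$ | $\dfrac{q_2-x\mu}{r(r-x)}$ |
| $x_2\le x\le x_3$ | $\dfrac{\sigma^2}{\sigma^2+(x-\mu)^2}$ | $0$ |
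| $x>x_3$ (second case only) | $\dfrac{q_2-r\mu}{x(x-r)}$ | $0$ |

As an illustration, take $\Omega=[0,\infty)$, $\beta=1/2$, and the moments of an exponential distribution with mean 100. With one, two, and three moments, $y^*$ is approximately 50, 88, and 76. The corresponding regrets are approximately 25, 11.4, and 8.6. Here the third moment removes about a quarter of the regret left by the first two.

## 5. The Value of Additional Moments

We now fix the demand distribution and reveal more of its moments. Let $y_n^*$ and $\rho_n^*$ be the minimax order and regret when $\Omega$ and the first $n$ moments are known.

**Theorem 2.** *Let $\Omega=[A,B]$ be bounded, and let the moments be those of a distribution $F_0$ whose density $f$ is positive almost everywhere on $\Omega$. Define $\xi$ by $P_{F_0}(D>\xi)=\beta$, and suppose that $f$ is continuous and positive in a neighborhood of $\xi$. Then*
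$$\lim_{n\to\infty}n^2\rho_n^*=\frac{\pi^2}{4}\,f(\xi)\,(\xi-A)(B-\xi),\qquad y_n^*=\xi+o(1/n).$$

The proof shows that the moments leave tail probabilities near $\xi$ uncertain by an amount of order $1/n$. The regret is of the smaller order $1/n^2$, because both the height and the width of the optimal rectangles shrink like $1/n$.

## 6. Conclusions

The mean–variance rule of Perakis and Roels is one case of a balance equation that holds for any interior vector of moments. The sharp tail bounds determine the best order and its regret, even though the same rectangles can understate the regret of other orders. Our argument uses exactly known power moments. We make no claim about moments known only up to error, or about additional shape constraints such as unimodality.

## Appendix. Proofs

Write $J_{y,z}(x)=\min\{x,z\}-\min\{x,y\}$, so that
$$G(z;y)=\sup_{F\in\mathcal D}E_FJ_{y,z}(D)-\beta(z-y).$$
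For a polynomial $p$ of degree at most $n$, let $\langle p\rangle$ denote the common value of $E_Fp(D)$ over $F\in\mathcal D$. By the supporting hyperplane theorem, $q$ is interior exactly when $\langle p\rangle>0$ for every such $p\ne0$ that is nonnegative on $\Omega$.

### A.1. Proof of Proposition 1

Let $s\le y\le t$. By (1),
$$\Pi_F(t)-\Pi_F(y)\ge(t-y)\big(P_F(D\ge t)-\beta\big),\qquad \Pi_F(s)-\Pi_F(y)\ge(y-s)\big(\beta-P_F(D>s)\big).$$
Taking suprema gives $\rho^\pm\ge R^\pm$.

Now let $(s,t)\in\mathcal A$, $a=U(t)-\beta$, and $b=\beta-L(s)$. For every $y$,
$$\Phi(s,t)=\frac{b}{a+b}\,(t-y)a+\frac{a}{a+b}\,(y-s)b.\tag{5}$$
Since $R^\pm\ge0$, this convex combination is at most $\max\{R^+(y),R^-(y)\}$, whether or not $y$ lies in $[s,t]$. ∎

### A.2. Proof of Proposition 2

(a) Let $F$ be uniform on $\{1,2\}$. It is determined by its first four moments, because $E_F(D-1)^2(D-2)^2=0$. As interior vectors $q$ tend to the moment vector of $F$, any choice of members of $\mathcal D$ therefore converges weakly to $F$. Hence $\rho(0)\to\Pi_F(2)-\Pi_F(0)=1$.

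The probability of $\{D\ge t\}$ is jointly upper semicontinuous in $t$ and the distribution. Thus
$$\limsup R^+(0)\le\max_t\,t\big(P_F(D\ge t)-1/4\big)=3/4.$$
Also $R^-(0)=0$.

(b) Shift by one unit, so that $\Omega=[-1,\infty)$, $F$ is uniform on $\{0,1,5\}$, and $y=43/120$. The moment vector is interior, since a nonzero polynomial of degree at most four cannot have three double roots.

The function $g(z)=\Pi_F(z)-\Pi_F(y)$ is affine on $[1,5]$, and $G(\cdot\,;y)\ge g$. Let $z_0=7/5$, so that $z_0-y=25/24$. Define $P$ by the first of the following identities:
$$\begin{aligned}120\,P(x)&=x^2(4x^2-42x+115),\\ 120\,\big(P(x)-(x-y)\big)&=(x-1)^2(4x^2-34x+43),\\ 120\,\big(P(x)-25/24\big)&=(x-5)^2(4x^2-2x-5).\end{aligned}$$
The last factors are positive on $\mathbb R$, on $(-\infty,z_0]$, and on $[z_0,\infty)$, respectively. Hence $P\ge J_{y,z_0}$, with equality at $0$, $1$, and $5$. It follows that $G(z_0;y)=g(z_0)$.

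Suppose $G(\cdot\,;y)$ were concave. Then $G-g$ would be a nonnegative concave function on $[1,5]$ with an interior zero, so it would vanish on $[1,5]$. In particular, $F$ would maximize $EJ_{y,2}(D)$.

For an interior moment vector, the dual moment problem has no gap and attains its optimum (Karlin and Studden 1966, Chapter XII). Some polynomial of degree at most four would therefore majorize $J_{y,2}$ on $\Omega$ and be tangent to it at $0$, $1$, and $5$. With $d=2-y$, tangency at $0$ and $5$ forces the form
$$d\,x^2(15-2x)/125+c\,x^2(5-x)^2.$$
Tangency at $1$ gives $13d/125+16c=77/120$ and $24d/125+24c=1$. These imply $d=25/24$, whereas $2-y=197/120$. ∎

### A.3. Two Lemmas

In §§A.3–A.4, $\Omega=[A,B]$ is bounded, and $X_1,X_2,\dots$ are independent standard exponential variables.

Let $W$ be a nonconstant polynomial with only real roots. Let $(r_-,r_+)$ be a maximal root-free interval on which $W>0$; one endpoint may be infinite. Split the partial fraction expansion of $1/W$ as
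$$1/W=h+k,$$
where $h$ collects the poles in $(-\infty,r_-]$ and $k$ those in $[r_+,\infty)$. The first lemma is classical (Schoenberg 1951), and we include its short proof.

**Lemma 1.** *Let $y\in(r_-,r_+)$, and let $r_i$ be the roots of $W$, listed with multiplicity. Let $W(y)\psi$ be the density of $\sum_iX_i/(y-r_i)$. Then $\psi$ is log-concave, and hence unimodal. On each of $(0,\infty)$ and $(-\infty,0)$ it is a finite sum of polynomials times decaying exponentials. Moreover,*
$$h(x)=\int_0^\infty e^{-(x-y)\theta}\psi(\theta)\,d\theta\quad(x>r_-),\qquad k(x)=\int_{-\infty}^0e^{-(x-y)\theta}\psi(\theta)\,d\theta\quad(x<r_+).$$

*Proof.* Convolution preserves log-concavity (Ibragimov 1956). For $x\in(r_-,r_+)$,
$$Ee^{-(x-y)X_i/(y-r_i)}=\frac{y-r_i}{x-r_i}.$$
Multiplying over $i$ gives $1/W(x)=\int_{\mathbb R}e^{-(x-y)\theta}\psi(\theta)\,d\theta$.

Now consider a term $(x-r)^{-j}$ of the expansion. If $x>r$, it is the integral of $\theta^{j-1}e^{-(x-r)\theta}/(j-1)!$ over $(0,\infty)$. If $x<r$, it is minus the integral of the same function over $(-\infty,0)$. Uniqueness of the two-sided Laplace transform identifies $\psi$ on each half-line and gives both formulas. ∎

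In particular, $h$ is nonnegative and nonincreasing on $(r_-,\infty)$, and $k$ is nonnegative and nondecreasing on $(-\infty,r_+)$. The function $H=Wk=1-Wh$ is a polynomial of degree less than $\deg W$. It equals $0$ at the roots $r\le r_-$ and $1$ at the roots $r\ge r_+$.

Suppose also that $W\ge0$ on $\Omega$ and $\deg W\le n$. Let $z\in\Omega\cap(r_-,r_+]$ and $s\in\Omega\cap[r_-,r_+)$. Then, for $x\in\Omega$,
$$H(x)+h(z)W(x)\ge\mathbf 1\{x\ge z\},\qquad H(x)-k(s)W(x)\le\mathbf 1\{x>s\}.$$
To check these, use $H=Wk$ where the indicator is $0$ and $H=1-Wh$ where it is $1$. Taking expectations gives
$$U(z)\le\langle H\rangle+\langle W\rangle h(z),\qquad L(s)\ge\langle H\rangle-\langle W\rangle k(s).\tag{6}$$

*Test polynomials.* Put $\lambda(t)=U(t)-L(t)$. By Fact 1 this is the mass of $F_t$ at $t$, so it is positive. A *test polynomial at $t$* is a polynomial
$$W(x)=\prod_{i=1}^n\big(1+c_i(x-t)\big),\qquad c_i\in\mathbb R,$$
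that is nonnegative on $\Omega$ and has $\langle W\rangle=\lambda(t)$. For such a polynomial, define
$$S=\max\Big\{0,\sum_ic_iX_i\Big\},\qquad \gamma(W)=\lambda(t)\,ES.$$

One example is the polynomial $W_t$ with $W_t(t)=1$ whose roots are the other atoms of $F_t$, with interior atoms doubled. Its degree is at least $n-1$, because otherwise $\langle(x-t)^2W_t\rangle=0$ would contradict interiority. Using $(B-x)W_B$ in the same way shows that $\deg W_B=n$.

Integrating against $F_t$ shows that every test polynomial at $t$ vanishes at the other atoms of $F_t$. Being nonnegative on $\Omega$, it is divisible by $W_t$. If $\deg W_t=n$, then $W_t$ is the only test polynomial at $t$. Otherwise, the test polynomials at $t$ are exactly
$$W_t(x)\big(1+\kappa(x-t)\big),\tag{7}$$
where $\kappa$ ranges over the interval of values for which the last factor is nonnegative on $\Omega$. In either case, every root in $(A,B)$ is an atom of $F_t$.

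Let $W$ be a nonconstant test polynomial at $t$, and let $(r_-,r_+)$ be its maximal root-free interval containing $t$. Integrating against $F_t$ shows that both parts of (6) are equalities at $z=s=t$. Lemma 1 with $y=t$ then gives
$$\gamma(W)=-\lambda(t)h'(t),\qquad U(z)\le U(t)+\lambda(t)\big(Ee^{-(z-t)S}-1\big)\quad\text{for }z\in\Omega\cap(r_-,r_+).\tag{8}$$
If the test polynomial is constant, then $U(t)=\lambda(t)=1$, and the inequality in (8) holds for all $z\in\Omega$.

**Lemma 2.** *The functions $U$ and $L$ are continuous on $\Omega$. Let $A\le y<t$, and let $t$ be a local maximizer of $(x-y)(U(x)-\beta)$ on $\Omega$. Then some test polynomial $W$ at $t$ satisfies*
$$U(t)-\beta\ge(t-y)\,\gamma(W),\qquad\text{with equality if }t<B.$$

*Proof.* By interiority, the polynomials $p$ of degree at most $n$ with $p\ge0$ on $\Omega$ and $\langle p\rangle\le1$ form a compact set. Test polynomials therefore have uniformly bounded coefficients. Each equals $1$ at its base point, so its roots stay a fixed distance from that point. Hence the $c_i$, and with them $\gamma$, are bounded uniformly over all base points.

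Expanding the exponential in (8) to second order now gives constants $C,\delta>0$ such that
$$U(z)\le U(x)-\gamma(W_x)(z-x)+C(z-x)^2\qquad(x,z\in\Omega,\ |z-x|\le\delta).\tag{9}$$
Thus $U$ is Lipschitz. By reflection so is $L$, and hence so is $\lambda$.

Let $t_j\to t$ in $\Omega$ with $t_j\ne t$. Along a subsequence, the vectors $(c_i)$ of $W_{t_j}$ converge. Since $\lambda$ is continuous, the limit defines a test polynomial $W$ at $t$, and $\gamma(W_{t_j})\to\gamma(W)$. For large $j$, local maximality and (9) give
$$(t_j-y)\big(U(t_j)-\beta\big)\le(t-y)\Big[U(t_j)-\beta+\gamma(W_{t_j})(t_j-t)+C(t_j-t)^2\Big].$$
Subtract $(t-y)(U(t_j)-\beta)$, divide by $t_j-t$, and pass to the limit.

Taking $t_j\uparrow t$ yields a test polynomial with $U(t)-\beta\ge(t-y)\gamma(W)$. If $t<B$, taking $t_j\downarrow t$ yields one with the reverse inequality. Either the two coincide, or both belong to the family (7), on which $\gamma$ is continuous in $\kappa$. The intermediate value theorem then gives equality. ∎

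### A.4. Proof of Proposition 3

Write $R=(t-y)(U(t)-\beta)>0$. By Proposition 1, it suffices to show that $\rho^+(y)\le R$.

Take $W$ from Lemma 2. It is nonconstant, because $\gamma(W)>0$ if $t<B$ and $\deg W=n$ if $t=B$. Let $(r_-,r_+)$ be its maximal root-free interval containing $t$.

We first check that $s\ge r_-$. This is clear if $r_-\le A$. Otherwise $r_-$ is the atom of $F_t$ immediately before $t$, and $F_t$ is canonical at $r_-$. Fact 1 gives $L(r_-)=U(t)>\beta>L(s)$, so $s>r_-$.

Hence $y\in(r_-,r_+)$. Let $\psi$ be the function that Lemma 1 associates with this $y$, and put
$$m=\langle W\rangle,\qquad \nu=\frac{\beta-\langle H\rangle}{m},\qquad v=t-y,\qquad \varphi(u)=u\,h(y+u)\quad(u>0).$$
Equality in (6) at $t$ reads $U(t)-\beta=m(h(t)-\nu)$. Together with (8) and Lemma 2, this gives
$$R=m\big(\varphi(v)-\nu v\big),\qquad \varphi'(v)\ge\nu,\qquad \varphi'(v)=\nu\ \text{ if }t<B.\tag{10}$$

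*Step 1: the shape of $\varphi$.* Choose $\theta_0\ge0$ such that $\psi$ is nondecreasing on $(0,\theta_0)$ and nonincreasing on $(\theta_0,\infty)$. Integration by parts gives
$$\varphi(u)=\psi(0+)+\int_0^\infty e^{-u\theta}\psi'(\theta)\,d\theta,\qquad \varphi'(u)=-\int_0^\infty\theta e^{-u\theta}\psi'(\theta)\,d\theta.\tag{11}$$
Therefore $\varphi(u)\to\psi(0+)$ as $u\to\infty$, and
$$\frac{d}{du}\big[e^{\theta_0u}\varphi'(u)\big]=\int_0^\infty\theta\,(\theta-\theta_0)\,\psi'(\theta)\,e^{(\theta_0-\theta)u}\,d\theta\le0.\tag{12}$$

*Step 2: hypothesis (2) forces $\nu\ge0$.* If $t=B$, all roots of $W=W_B$ lie to the left of $t$. Then $H=0$ and $\nu>0$.

Now let $t<B$, and suppose that $\nu<0$. By (10), $\varphi'(v)<0$, and (12) gives $\varphi'<0$ on $[v,\infty)$. Hence $\varphi(v)>\psi(0+)$, and (10) yields
$$R>m\,\psi(0+).$$
By (11), $\varphi'(v)<0$ also implies that $\psi'>0$ somewhere on $(0,\infty)$. Unimodality then gives $\psi\le\psi(0+)$ on $(-\infty,0)$. Consequently,
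$$(y-s)\,k(s)=(y-s)\int_{-\infty}^0e^{(y-s)\theta}\psi(\theta)\,d\theta\le\psi(0+).$$
Applying (6) at $s$, we obtain
$$(y-s)\big(\beta-L(s)\big)\le m\,(y-s)\big(\nu+k(s)\big)<m\,\psi(0+)<R.$$
This contradicts (2).

*Step 3: a global bound.* Since $\nu\ge0$ and $\theta_0\ge0$, (12) shows that $e^{\theta_0u}(\varphi'(u)-\nu)$ is nonincreasing. By (10), it is nonnegative at $v$, and it vanishes there unless $v=B-y$. Thus $v$ maximizes $\varphi(u)-\nu u$ on $(0,B-y]$. That is,
$$\varphi(u)\le R/m+\nu u\qquad(0<u\le B-y).\tag{13}$$

*Step 4: a certificate for each benchmark.* Let $y<z\le\min\{r_+,B\}$ and $d=z-y$. We claim that
$$J_{y,z}(x)\le d\,H(x)+(R/m+\nu d)\,W(x)\qquad(x\in\Omega).\tag{14}$$
Note that $H(x)=W(x)k(x)\ge0$ for $x\in\Omega$ with $x<z$. There are three cases.

- If $x\le y$, the left side is zero and the right side is nonnegative.
- If $y<x<z$, put $u=x-y$. The left side is $u=uH(x)+\varphi(u)W(x)$. The claim follows from (13), $u\le d$, and $\nu\ge0$.
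- If $x\ge z$, the left side is $d=dH(x)+d\,h(x)W(x)$. The claim follows from $d\,h(x)\le d\,h(z)=\varphi(d)$ and (13).

Taking expectations in (14) gives
$$G(z;y)\le d\langle H\rangle+R+m\nu d-\beta d=R.$$

It remains to treat $z>r_+$ when $r_+<B$. In that case $r_+$ is the atom of $F_t$ immediately after $t$, and $F_t$ is canonical at $r_+$. By Fact 1 and equality in (6) at $t$,
$$U(r_+)=L(t)=\langle H\rangle-m\,k(t)\le\langle H\rangle\le\beta.$$
By (1), $\Pi_F$ is then nonincreasing on $[r_+,B]$ for every $F\in\mathcal D$. Hence $G(z;y)\le G(r_+;y)\le R$. ∎

### A.5. Proof of Theorem 1

Let $\Phi^*=\sup_{\mathcal A}\Phi$. We first construct an order $y^\circ$ with
$$\rho(y^\circ)=R^+(y^\circ)=R^-(y^\circ)=\Phi^*>0.\tag{15}$$

*Bounded $\Omega$.* By Lemma 2, the sets $\{U>\beta\}$ and $\{L<\beta\}$ are open in $\Omega$. They contain $A$ and $B$, respectively, and they cover $\Omega$ because $U>L$. Since $\Omega$ is connected, they intersect. Thus $\mathcal A$ is nonempty and open in $\Omega^2$.

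The function $ab/(a+b)$ of $a,b>0$ is at most $\min\{a,b\}$. Hence $\Phi$, extended by zero outside $\mathcal A$, is continuous on $\Omega^2$. It therefore attains a positive maximum in $\mathcal A$.

Let $(s,t)\in\mathcal A$ be any local maximizer, and put $y^\circ=Y(s,t)\in(s,t)$. At $y=y^\circ$, both areas in (5) equal $\Phi(s,t)$. If points $\tilde t$ arbitrarily close to $t$ had $(\tilde t-y^\circ)(U(\tilde t)-\beta)>\Phi(s,t)$, then (5) would give $\Phi(s,\tilde t)>\Phi(s,t)$. So $t$ is a local maximizer of its rectangle, and the same argument applies to $s$.

Proposition 3 and its mirror image now give $\rho^+(y^\circ)=\rho^-(y^\circ)=\Phi(s,t)$. By Proposition 1, $\rho(y^\circ)\ge\Phi^*$. Hence $(s,t)$ is a global maximizer, and (15) holds. By Fact 1 and the first display of §A.1, both $F_s$ and $F_t$ attain the regret $\Phi^*$ at $y^\circ$.

*Unbounded $\Omega$.* We use the theorem of Richter (1957): given a distribution on $\Omega$ and finitely many integrable functions, some finitely supported distribution on $\Omega$ gives them the same expectations.

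Let $\Omega_j=\Omega\cap[-j,j]$, and use the subscript $j$ for the problem on $\Omega_j$. The vector $q$ lies in the interior of a simplex whose vertices are moment vectors. These vertices have finitely supported representations, so $q$ is interior for $\Omega_j$ when $j$ is large.

Richter's theorem also gives $U_j\uparrow U$ and $L_j\downarrow L$ pointwise. Since $ab/(a+b)$ increases in both arguments, $0<\Phi_j^*\uparrow\Phi^*$. This limit is finite by Proposition 1.

Let $y_j$ be the order constructed above for $\Omega_j$. For any compactly supported $F\in\mathcal D$ and all large $j$,
$$\max_z\Pi_F(z)-\Pi_F(y_j)\le\Phi_j^*\le\Phi^*.$$
Because $\Pi_F(y)\to-\infty$ as $|y|\to\infty$, the $y_j$ are bounded. Pass to a subsequence with limit $y^\circ$.

The regret of $y^\circ$ is then at most $\Phi^*$ under every compactly supported $F\in\mathcal D$. Applying Richter's theorem to the moments and $J_{y^\circ,z}$, for each $z$, extends this to all of $\mathcal D$. Thus $\rho(y^\circ)\le\Phi^*$.

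The functions $R^\pm$ are 1-Lipschitz, and $R^\pm(y_j)\ge R_j^\pm(y_j)=\Phi_j^*$. Hence $R^\pm(y^\circ)\ge\Phi^*$. With Proposition 1, this proves (15).

*Optimality and uniqueness.* Proposition 1 and (15) give (3) and show that $y^\circ$ is optimal. The function
$$R^-(y)=\sup_{s\in\Omega}\,(y-s)^+\big(\beta-L(s)\big)^+$$
is convex and nondecreasing. It vanishes at $A$ if $A$ is finite. Otherwise it vanishes far to the left, because $L(s)\to1$ as $s\to-\infty$ by Markov's inequality. So $R^-$ is strictly increasing wherever it is positive. Likewise, $R^+$ is nonincreasing, and strictly decreasing wherever it is positive.

For $y>y^\circ$, it follows that $\rho(y)\ge R^-(y)>\Phi^*\ge R^+(y)$. Such a $y$ is neither optimal nor a solution of (4). The case $y<y^\circ$ is symmetric. This proves (a), and it also gives $y^*=Y(s,t)$ in (b). ∎

### A.6. Proof of Theorem 2

We use two published results.

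**Fact 2** (Selberg's polynomials; see Vaaler 1985 and Montgomery 1994, Chapter 1). *For $0<\alpha<\pi$, there are even trigonometric polynomials $T^\pm$ of degree at most $n$ with*
$$T^-\le\mathbf 1_{(-\alpha,\alpha)}\le\mathbf 1_{[-\alpha,\alpha]}\le T^+\quad\text{on }[-\pi,\pi].$$
*Each is at distance $2\pi/(n+1)$ from these indicators in $L^1[-\pi,\pi]$. Moreover,*
$$T^+(\theta)-T^-(\theta)=\Delta(\theta-\alpha)+\Delta(\theta+\alpha),\qquad \Delta(\theta)=\left[\frac{\sin((n+1)\theta/2)}{(n+1)\sin(\theta/2)}\right]^2.$$

**Fact 3** (Máté et al. 1991; in this uniform form, Lubinsky 2009, Theorem 2.1). *Let $w$ be integrable and positive almost everywhere on $[-1,1]$. Suppose $w$ is continuous and positive near a compact interval $I\subset(-1,1)$. Then, uniformly for $t\in I$,*
$$N\min\Big\{\int_{-1}^1P^2w\,dx:\ \deg P<N,\ P(t)=1\Big\}\longrightarrow\pi w(t)\sqrt{1-t^2}\qquad(N\to\infty).$$

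By an affine change of variable, assume $\Omega=[-1,1]$. The moment vectors of $F_0$ are interior because its support is infinite. Let $I$ be a small compact interval with $\xi$ in its interior, and put
$$\bar F(t)=P_{F_0}(D>t),\qquad c(t)=\pi f(t)\sqrt{1-t^2}.$$
All estimates below are uniform for $t\in I$.

Substitute $x=\cos\theta$ and $t=\cos\alpha$. Then $T^\pm$ become polynomials in $x$ of degree at most $n$, with $T^+\ge\mathbf 1\{x\ge t\}$ and $T^-\le\mathbf 1\{x>t\}$. Each of the two nonnegative errors has integral $\pi/(n+1)$ over $\theta\in[0,\pi]$. On that interval, each is $O(n^{-2})$ outside any fixed neighborhood of $\alpha$. Integrating against $f(\cos\theta)\sin\theta\,d\theta$ and using the continuity of $f$ near $I$, we get
$$U_n(t)-\bar F(t)\le\frac{c(t)+o(1)}n,\qquad \bar F(t)-L_n(t)\le\frac{c(t)+o(1)}n.\tag{16}$$

The two left sides add up to $\langle W_t\rangle$. We can write $W_t=\omega P^2/\omega(t)$, where $\omega\in\{1,\,1-x,\,1+x,\,1-x^2\}$, $P(t)=1$, and $\deg P\le n/2$. Fact 3, applied to the four weights $\omega f$ with $N=\lfloor n/2\rfloor+1$, gives
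$$\langle W_t\rangle\ge\frac{2c(t)+o(1)}n.$$
Both inequalities in (16) are therefore asymptotic equalities.

Put $g=\pi\sqrt{1-\xi^2}$. Locally uniformly in $\tau$, we now have
$$n\big(U_n(\xi+\tau/n)-\beta\big)\to f(\xi)(g-\tau),\qquad n\big(\beta-L_n(\xi+\tau/n)\big)\to f(\xi)(g+\tau).$$
Write $s=\xi+\tau_1/n$ and $t=\xi+\tau_2/n$. Since $U_n$ and $L_n$ are monotone, every pair in $\mathcal A_n$ satisfies $-2g<\tau_1<\tau_2<2g$ when $n$ is large.

Extend $\Phi_n$ by zero outside $\mathcal A_n$. On the triangle $-2g\le\tau_1\le\tau_2\le2g$, the function $n^2\Phi_n$ converges uniformly to
$$f(\xi)\,(\tau_2-\tau_1)\,\frac{ab}{a+b},\qquad a=(g-\tau_2)^+,\quad b=(g+\tau_1)^+,$$
where $0/0$ is read as $0$. Where this limit is positive, $\tau_2-\tau_1=2g-a-b$, and
$$(2g-a-b)\,\frac{ab}{a+b}\le\frac{(2g-a-b)(a+b)}4\le\frac{g^2}4.$$
Equality holds throughout exactly when $a=b=g/2$.

By (3), $n^2\rho_n^*\to f(\xi)g^2/4$, which is the stated constant. The limit has a unique maximizer, so the maximizing pairs satisfy $(\tau_1,\tau_2)\to(-g/2,g/2)$. Both weights in $Y(s,t)$ then tend to $1/2$, and Theorem 1(b) gives $n(y_n^*-\xi)\to0$. ∎
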